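# A nearly linear lower bound for decentralized spectral analysis of weighted networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a network can compute the top $k$ eigenvectors of its weighted adjacency matrix by communicating only with their neighbors. In the algorithm of Kempe and McSherry, two quantities govern the number of rounds: the mixing time of a random walk, and the gap between the $k$th and $(k+1)$st eigenvalues. The gap is inherited from an iterative method, and centralized algorithms can largely avoid it. We ask whether a rapidly mixing network can always avoid it too.

We show that it cannot. With messages of $O(\log n)$ bits, every randomized algorithm needs $\Omega(n/\log^6 n)$ rounds, in the worst case, to compute the second eigenvector of a weighted random walk to a small constant error. This holds on a dense $n$-node network of diameter two, even if the weighted walk mixes in $O(1)$ steps and the gap is $\Omega(n^{-3})$. For weights of either sign and a small relative gap $\gamma\ge n^{-2}$, the principal eigenvector requires $\Omega(\gamma^{-1/2}/\log^6 n)$ rounds. Both results follow from a nearly quadratic lower bound on the two-party communication needed to solve an $N$-dimensional linear system of condition number $O(N)$, with any amount of interaction.

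*Keywords:* Eigenvectors; Decentralized algorithm; Mixing time; Communication complexity; Random matrices

## 1. Introduction

Much of what one would like to know about a large network is recorded in a few eigenvectors of its weighted adjacency matrix. They locate bottlenecks, separate communities, and rank nodes. When the weights are scattered over the nodes and are costly to collect, it is natural to let the network compute these eigenvectors itself.

Kempe and McSherry [1] showed how to do so. Their algorithm emulates Orthogonal Iteration, and obtains the necessary global sums by simulating a random walk. For fixed $k$ and a constant gap between $\lambda_k$ and $\lambda_{k+1}$, it takes essentially $O(\tau_{\rm mix}\log^2 n)$ rounds, where $\tau_{\rm mix}$ is the mixing time of any reversible Markov chain on the network. In general, the number of iterations is inversely proportional to $\log|\lambda_k/\lambda_{k+1}|$.

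The two parameters have different origins. The mixing time reflects the difficulty of aggregating information. The gap reflects the choice of numerical method: repeated squaring depends on it only logarithmically, and a complete network can square a matrix in about $n^{1/3}$ rounds [2]. This suggests the following question.

*If the weights of a network define a rapidly mixing random walk, can the network compute its leading eigenvectors quickly, even when the gap is polynomially small?*

The usual lower bound arguments do not apply. A rapidly mixing network has small diameter, and its weighted cuts are far from sparse. Moreover, each node has to output only one number per eigenvector.

### 1.1. Our contributions

We answer the question in the negative, for all algorithms that use messages of $O(\log n)$ bits (the CONGEST model [3]). Our network consists of two cliques joined by a perfect matching. Its weights form a symmetric stochastic matrix with constant mixing time and gap $\Omega(n^{-3})$. Computing the second eigenvector to a small constant error takes $\Omega(n/\log^6 n)$ rounds for worst-case weights. On this network, $O(n)$ rounds suffice for every node to learn the entire matrix. Thus, one eigenvector costs almost as much as collecting all of the data.

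For weights of either sign, we also determine the exponent of the gap. With a small relative gap $\gamma\ge n^{-2}$, the principal eigenvector requires $\Omega(\gamma^{-1/2}/\log^6 n)$ rounds on a network of diameter two. The Lanczos method needs $O(\gamma^{-1/2}\log n)$ iterations and logarithmic precision [4,5], so on networks of bounded diameter it is optimal in the worst case, up to logarithmic factors.

Both bounds come from a two-party problem. Alice and Bob each hold an $N\times N$ matrix, and wish to solve a linear system in the sum of the two. We prove that they must exchange $N^2/\operatorname{polylog}N$ bits, even if the condition number is $O(N)$ and a small constant error is allowed.

The idea is as follows. Give the players Gaussian Hermitian matrices whose entries have correlation $\rho$. Their normalized sum is a Gaussian matrix dilated by $\sqrt{1+\rho}$. The mean eigenvalue density of such a matrix has small ripples, one for each eigenvalue. Whenever $\rho$ increases by about $1/N$, one ripple moves past a fixed point of the spectrum, and a linear solver can observe this. On the other hand, we prove that the expected output of any $C$-bit protocol is smooth in $\rho$, to high order, at the scale $1/\sqrt C$. The ripples have only polynomially small height, but high-order smoothness excludes them unless $C$ is nearly $N^2$.

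### 1.2. Applications

#### 1.2.1. Network engineering

One use of eigenvectors proposed in [1] is to adjust edge weights according to the second eigenvector of the Laplacian. Linear systems in a Laplacian can be solved to inverse polynomial accuracy in $n^{o(1)}(\sqrt n+\operatorname{diam}(G))$ rounds [6]. Its second eigenvalue, after normalization, can be estimated to constant additive error in polylogarithmically many rounds [7]. Our results show that the eigenvector itself, and the eigenvalue to inverse polynomial accuracy, are polynomially harder than either task in the worst case.

#### 1.2.2. Linear systems in data streams

Suppose that the equations of an $N$-dimensional system arrive one at a time. Dagan, Kur, and Shamir [8] showed that approximate linear regression in one pass requires quadratic memory. Our two-party bound gives a tradeoff for any number of passes. To solve worst-case systems of condition number $O(N)$ to a small constant relative error, the number of passes times the number of bits of memory must be $\Omega(N^2/\log^5N)$; see Remark 9.

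### 1.3. Related work

The strongest lower bounds that we know for related problems in the CONGEST model are of order $\sqrt n+\operatorname{diam}(G)$. They concern sparse cuts [9] and Laplacian systems [6], and use the framework of [10]. Maus and de Vos [7] prove a lower bound of order $\operatorname{diam}(G)$ for approximating the second eigenvalue.

For algorithms that access a matrix only through matrix-vector products, tight lower bounds for eigenvectors and linear systems are known [11–13]. These works also draw their hard instances from random matrix theory. They do not apply here, since a message may be any function of the sender's data.

Quadratic communication bounds are known for exact linear algebra over the integers and finite fields [14–16]. Luo and Tsitsiklis [17] prove one for computing an entry of the inverse of a sum of matrices, in an algebraic model with exact messages. These results give no polynomial bound on the condition number. To our knowledge, no nearly quadratic bound was known for approximate solutions of polynomially conditioned systems under unrestricted interaction.

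Our smoothness theorem is a higher-order form of the Gap-Hamming lower bound of Chakrabarti and Regev [18]. The bound on the first derivative follows from work of Hadar, Liu, Polyanskiy, and Shayevitz [19]. Known results on Fourier growth bound the $d$th derivative by roughly $C^d$, or $C^{3/2}$ for $d=2$ [20,21], whereas we need $C^{d/2}$. Lemma 6 below is a variant of the correlation inequality in [18]; a sharp inequality of this kind for even functions is due to Nakamura and Tsuji [22]. The conditioning in Lemma 7 comes from work on direct sums and XOR lemmas [23–25]. The ripples in the eigenvalue density are classical [26].

## 2. The construction

The network $G$ has $n$ nodes and operates in synchronous rounds. In each round, a node may send $O(\log n)$ bits to each neighbor. The matrix $A$ is symmetric and supported on the edges and the diagonal. Its entries have $O(\log n)$ bits, and node $i$ knows row $i$. We allow the nodes to know $G$, to share random bits, and to perform unlimited local computation.

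Eigenvalues of $A$ are ordered so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. A unit eigenvector $u$ is computed *with error $\epsilon$* if each node $i$ outputs $\hat u_i$, and $\hat u$ is within distance $\epsilon$ of $u$ or $-u$. Algorithms must succeed with probability at least $2/3$ on every admissible input.

### 2.1. Two-party problems

A two-party protocol may use public coins, and its messages may be arbitrary measurable functions. Its *cost* is the maximum number of bits exchanged. Its output is determined by the transcript and the coins. We consider two kinds of input of dimension $N$.

- In a *shared system*, Alice and Bob hold real matrices $Z_1$ and $Z_2$ of norm at most 1, and $Z=Z_1+Z_2$ satisfies $\|Z^{-1}\|\le N$. Both know a vector $b$ such that $x=Z^{-1}b$ has norm at most 1.
- In a *shared form*, they hold positive semidefinite matrices $L_1$ and $L_2$ of norm at most 1. The form is *gapped* if the kernel of $L=L_1+L_2$ is spanned by a unit vector $v$, and all other eigenvalues of $L$ are at least $N^{-2}$.

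To describe the hard systems, identify the Hermitian $m\times m$ matrices with $\mathbb R^{m^2}$, using the inner product $\operatorname{tr}(XY)$. A standard Gaussian vector is then a matrix from the Gaussian Unitary Ensemble (GUE). Let $\eta_0\in(0,1]$ be a small constant, to be fixed in Lemma 8. For Hermitian $X$ and $Y$, define

$$M=\frac{X+Y}{\sqrt2},\qquad \eta=\frac{\eta_0}{\sqrt m},\qquad z=\frac{\sqrt m}{2}+\mathrm i\eta,\qquad f(X,Y)=\eta^2\operatorname{Im}\big[(M-z)^{-2}\big]_{11}.$$

Because $\|(M-z)^{-1}\|\le1/\eta$, we have $|f|\le1$. Now consider the system

$$\begin{pmatrix}M-z&0\\-\eta I&M-z\end{pmatrix}\begin{pmatrix}x'\\x''\end{pmatrix}=\begin{pmatrix}\eta e_1/2\\0\end{pmatrix}.\tag{1}$$

Its solution has norm at most 1 and satisfies $\operatorname{Im}x''_1=f/2$. The inverse of its matrix has norm at most $2/\eta$.

Give Bob the summand $\operatorname{diag}(Y,Y)/\sqrt2$ of this matrix, and Alice the rest. If $\|X\|,\|Y\|\le3\sqrt m$ and $m$ is large, both shares have norm at most $3\sqrt m$. Dividing by $3\sqrt m$ and separating real and imaginary parts gives a real system of dimension $4m$, whose inverse has norm at most $6m/\eta_0$.

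We take $m=\lfloor\eta_0N/6\rfloor$, pad Alice's matrix with an identity block, and pad Bob's matrix and $b$ with zeros. After reordering coordinates, we obtain a shared system of dimension $N$ with $x_1=f/2$. Any protocol $\mathcal P$ that estimates $x_1$ can therefore be used to estimate $f$.

```
Algorithm 1. Probe (X, Y)

1: If ‖X‖ or ‖Y‖ exceeds 3√m, announce this and return 0.
2: Form the shared system obtained from (1).
3: Run P on it O(log N) times, and let y be the median output.
4: Return 2y, truncated to [−1, 1].
```

### 2.2. Embedding in a network

The *prism* on $n=2p$ nodes consists of two cliques of size $p$ joined by a perfect matching. Alice will simulate one clique, and Bob the other.

Given a shared form, let $p=N+1$, and fix an isometry $W$ from $\mathbb R^N$ onto the vectors in $\mathbb R^p$ orthogonal to $\vec1$. Write $J=\vec1\,\vec1^{\,T}/p$. For $0<\delta\le1/(2p)$, define

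$$A_\delta=\frac14\begin{pmatrix}2I+J-\delta WL_1W^T&I\\I&2I+J-\delta WL_2W^T\end{pmatrix}.\tag{2}$$

This matrix is supported on the prism, and its rows sum to 1. All entries of its diagonal blocks are at least $1/(8p)$. Consequently, all entries of $A_\delta^2$ are at least $1/(16n)$.

We call $A$ *rapidly mixing* if it is symmetric and stochastic, and all entries of $A^2$ are at least $1/(20n)$. The total variation distance of such a walk from the uniform distribution contracts by a factor of $19/20$ every two steps, so its mixing time is $O(1)$. We can now state our main results.

**Theorem 1.** *Let $G$ be the prism on $n$ nodes.*

1. *Any algorithm that computes the second eigenvector with error $1/40$, for all rapidly mixing matrices on $G$ with $|\lambda_2|-|\lambda_3|\ge1/(5n^3)$, requires $\Omega(n/\log^6n)$ rounds.*
2. *Any algorithm in which a designated node estimates $\lambda_2$ to within $n^{-20}$, for all rapidly mixing matrices on $G$, requires $\Omega(n/\log^5n)$ rounds.*

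**Theorem 2.** *There is a constant $\gamma_0>0$ such that, whenever $n^{-2}\le\gamma\le\gamma_0$, the following holds on some network with $n$ nodes and diameter two. Any algorithm that computes the principal eigenvector with error $1/40$, for all symmetric matrices with entries of either sign and $|\lambda_2/\lambda_1|\le1-\gamma$, requires $\Omega(\gamma^{-1/2}/\log^6n)$ rounds.*

**Remark 3** *(Notation).* We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Standard Gaussian vectors $X,Y\in\mathbb R^D$ are *$\rho$-correlated* if they are jointly Gaussian with $\mathbb E[XY^T]=\rho I$. Probability and expectation under this law are denoted by $\mathbb P_\rho$ and $\mathbb E_\rho$. The density $\ell_\rho$ of $\mathbb P_\rho$ with respect to $\mathbb P_0$ satisfies

$$\ln\ell_\rho(x,y)=-\frac D2\ln(1-\rho^2)+\frac{2\rho\langle x,y\rangle-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}.\tag{3}$$

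The letter $K$ denotes an absolute constant, which may change from line to line. We assume that $n$, $N$, and $m$ are sufficiently large.

## 3. Analysis

Theorems 1 and 2 will follow by simulation from the next theorem.

**Theorem 4.** *Consider protocols that succeed with probability at least $2/3$ on every admissible input of dimension $N$.*

1. *Estimating $x_1$ to within $N^{-3}$ in a shared system costs $\Omega(N^2/\log^4N)$.*
2. *Finding a vector within $1/8$ of $x$ in a shared system costs $\Omega(N^2/\log^5N)$.*
3. *Finding a vector within $1/25$ of $v$ or $-v$ in a gapped shared form costs $\Omega(N^2/\log^5N)$.*
4. *Estimating the least eigenvalue of a shared form to within $N^{-10}$ costs $\Omega(N^2/\log^4N)$.*

We show in Section 3.1 that the expected output of a cheap protocol is smooth in $\rho$, and in Section 3.2 that $\mathbb E_\rho f$ is not. Section 3.3 proves Theorem 4, and Section 3.4 returns to networks.

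### 3.1. Smoothness of protocols

**Theorem 5.** *Consider a protocol of cost $C$ on $\mathbb R^D\times\mathbb R^D$, with output in $[-1,1]$. Let $a(\rho)$ be its expected output on $\rho$-correlated inputs. If $d$ is a power of two and $0\le\rho\le1/2$, then*

$$|a^{(d)}(\rho)|\le\big(Kd^{3/2}\sqrt{C+d}\,\big)^d.$$

The bound does not depend on $D$. Recall that a deterministic protocol of cost $C$ partitions its inputs into at most $2^C$ rectangles, one for each transcript. We begin with a single rectangle $R=S\times T$ of positive probability, and write

$$h(R)=\ln\frac1{\mathbb P_0[R]},\qquad \Phi(R)=\mathbb E_0\big[\langle X,Y\rangle\mid R\big].$$

**Lemma 6.** *Let $|\rho|<1$ and $\theta=\rho/(1-\rho^2)$. Then*

$$\mathbb P_\rho[R]\ge\mathbb P_0[R]\cdot\exp\big(\theta\Phi(R)-2\theta^2h(R)\big).$$

**Proof.** We use Talagrand's transportation inequality [27]: a distribution with relative entropy $\kappa$ with respect to the standard Gaussian can be coupled to a standard Gaussian with expected squared distance at most $2\kappa$. Apply it to the Gaussian conditioned on $S$, and to the Gaussian conditioned on $T$.

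Draw a $\rho$-correlated pair $(g,g')$. Then draw $X$ given $g$, and $Y$ given $g'$, independently according to the two couplings. The law $\pi$ of $(X,Y)$ is supported on $R$. The displacements $U=X-g$ and $V=Y-g'$ satisfy

$$\langle\mathbb EU,\mathbb EV\rangle=\Phi(R),\qquad \Delta:=\mathbb E\|U\|^2+\mathbb E\|V\|^2\le2h(R).$$

By data processing, the mutual information satisfies $I(X;Y)\le I(g;g')=-\frac D2\ln(1-\rho^2)$. Since $\pi$ is supported on $R$, formula (3) gives

$$\begin{aligned}\ln\frac1{\mathbb P_\rho[R]}&\le\operatorname{KL}(\pi\,\|\,\mathbb P_\rho)=h(R)+I(X;Y)-\mathbb E\ln\ell_\rho(X,Y)\\&\le h(R)-\frac{2\rho\,\mathbb E\langle X,Y\rangle-\rho^2\,\mathbb E(\|X\|^2+\|Y\|^2)}{2(1-\rho^2)}.\end{aligned}\tag{4}$$

Let $w=\mathbb E\langle U,g\rangle+\mathbb E\langle V,g'\rangle$. Using $\mathbb E[g'\mid g,X]=\rho g$ and the symmetric identity, we find

$$\mathbb E\langle X,Y\rangle=\rho D+\rho w+\mathbb E\langle U,V\rangle,\qquad \mathbb E(\|X\|^2+\|Y\|^2)=2D+2w+\Delta.$$

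Both $D$ and $w$ cancel from the numerator in (4), which equals $2\rho\,\mathbb E\langle U,V\rangle-\rho^2\Delta$.

Next, $\mathbb E\langle U,V\rangle=\mathbb E\langle\mathbb E[U\mid g],\mathbb E[V\mid g']\rangle$. Expand both conditional expectations in Hermite polynomials. The constant terms contribute $\Phi(R)$, and the terms of degree $j\ge1$ carry a factor $\rho^j$. By the Cauchy–Schwarz inequality,

$$|\mathbb E\langle U,V\rangle-\Phi(R)|\le|\rho|\Delta/2.$$

The numerator in (4) is therefore at least $2\rho\Phi(R)-4\rho^2h(R)$. As $\rho^2/(1-\rho^2)\le\theta^2$, the lemma follows. □

Higher derivatives lead to products of inner products. Let $X_1,\dots,X_d$ and $Y_1,\dots,Y_d$ be independent standard Gaussian vectors, held by Alice and Bob respectively, and set $F_d=\prod_j\langle X_j,Y_j\rangle$. For $q\ge2$, let $\beta(d,q,C)$ be the least number such that

$$\mathbb E[\tau F_d]\le\beta(d,q,C)\cdot\mathbb P[\tau\ne0]^{1-1/q}\tag{5}$$

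for every deterministic protocol of cost at most $C$ with output $\tau\in\{-1,0,1\}$. By concavity, (5) also holds for mixtures of such protocols.

**Lemma 7.** *If $d$ is a power of two, then $\beta(d,2,C)\le\big(K\sqrt{d(C+d)}\,\big)^d$.*

**Proof.** We first treat one factor for every $q$, and then reduce $d$ by repeated halving.

For $d=1$, let $R$ be the random rectangle reached by the protocol, and fix $s>0$. The rectangles with $h(R)>C+s$ have total probability at most $e^{-s}$. Summing Lemma 6 over the other rectangles gives, for every real $\theta$,

$$\mathbb E\big[e^{\theta\Phi(R)}\,\mathbf 1[h(R)\le C+s]\big]\le e^{2\theta^2(C+s)}.$$

Markov's inequality, applied with both signs of $\theta$, now yields

$$\mathbb P\big[|\Phi(R)|>\sqrt{8s(C+s)}\,\big]\le3e^{-s}.$$

Integrating this tail shows that $(\mathbb E|\Phi(R)|^q)^{1/q}\le K\sqrt{q(C+q)}$. Since $\mathbb E[\tau F_1]=\mathbb E[\tau\Phi(R)]$, Hölder's inequality gives

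$$\beta(1,q,C)\le K\sqrt{q(C+q)}.\tag{6}$$

For $d\ge2$, split the input pairs into halves $(X',Y')$ and $(X'',Y'')$, and write $F_d=F'F''$ accordingly. Let $\Pi$ be the transcript, and let $\Xi=(X',Y'',\Pi)$. Because each transcript corresponds to a rectangle, $Y'$ and $X''$ are independent given $\Xi$. Hence

$$\mathbb E[\tau F_d]=\mathbb E[\tau\phi'\phi''],\qquad\text{where }\phi'=\mathbb E[F'\mid\Xi],\quad\phi''=\mathbb E[F''\mid\Xi].$$

Fix $t>0$. For each fixed value of $(X'',Y'')$, the original protocol is a deterministic protocol on $(X',Y')$, after which Alice knows $\Xi$. With two more bits, she can announce $\tau'=\operatorname{sign}(\phi')\mathbf 1[|\phi'|>t]$. Apply (5) to the mixture of these protocols over $(X'',Y'')$. With $\beta'=\beta(d/2,2q,C+2)$, we get

$$t\,\mathbb P[|\phi'|>t]\le\mathbb E[\tau'\phi']=\mathbb E[\tau'F']\le\beta'\,\mathbb P[|\phi'|>t]^{1-1/(2q)}.$$

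Thus $\mathbb P[|\phi'|>t]\le(\beta'/t)^{2q}$. The same bound holds for $\phi''$, by fixing $(X',Y')$ and letting Bob make the announcement. It follows that $\mathbb P[|\phi'\phi''|>t]\le2(\beta'^2/t)^q$. Writing $\alpha=\mathbb P[\tau\ne0]$, we obtain

$$\mathbb E[\tau F_d]\le\int_0^\infty\min\big\{\alpha,\,2(\beta'^2/t)^q\big\}\,dt=\frac{q\,2^{1/q}}{q-1}\,\beta'^2\alpha^{1-1/q}\le3\beta'^2\alpha^{1-1/q}.$$

We have shown that $3\beta(d,q,C)\le\big(3\beta(d/2,2q,C+2)\big)^2$. Iterating gives

$$3\beta(d,2,C)\le\big(3\beta(1,2d,C+2\log_2d)\big)^d,$$

and (6) completes the proof. □

**Proof of Theorem 5.** First, let $\rho=0$. Take independent pairs $(X_j,Y_j)$ with correlations $t_j$, for $j=1,\dots,d$. Run the protocol on $d^{-1/2}\sum_jX_j$ and $d^{-1/2}\sum_jY_j$, and call its output $\omega$. These two vectors have correlation $\frac1d\sum_jt_j$, so

$$a\Big(\frac1d\sum_jt_j\Big)=\mathbb E\Big[\omega\prod_j\ell_{t_j}(X_j,Y_j)\Big],$$

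where all $2d$ vectors on the right are independent. As $\omega$ is bounded, we may differentiate under the expectation. By (3), the derivative of $\ell_t(x,y)$ at $t=0$ is $\langle x,y\rangle$. Differentiating once in each $t_j$ therefore gives

$$d^{-d}a^{(d)}(0)=\mathbb E[\omega F_d].$$

For fixed coins, $|\mathbb E[\omega F_d]|\le\mathbb E[\tau F_d]$, where $\tau$ is the sign of $\mathbb E[F_d\mid\Pi]$. Hence $|a^{(d)}(0)|\le d^d\beta(d,2,C)$, and Lemma 7 applies.

For $0<\rho\le1/2$, the players draw a public Gaussian vector $g$ and run the protocol on $\sqrt\rho\,g+\sqrt{1-\rho}\,X$ and $\sqrt\rho\,g+\sqrt{1-\rho}\,Y$. On $t$-correlated inputs, this protocol has expected output $a(\rho+(1-\rho)t)$. Applying the previous case to it loses a factor of at most $2^d$. □

### 3.2. Ripples in the eigenvalue density

We now give the players $\rho$-correlated GUE matrices, and study the function $f$ from Section 2.1.

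**Lemma 8.** *There are constants $\eta_0,c>0$ with the following property. For every $d\le m/60$, there are points $0\le\rho_0<\dots<\rho_d\le26(d+1)/m$ at which $\mathbb E_\rho f$ alternates in sign and has absolute value at least $cm^{-2}$.*

**Proof.** Let $\psi_j$ be the $j$th orthonormal polynomial for the weight $e^{-x^2/2}$, multiplied by $e^{-x^2/4}$. We use the following standard facts [28, Chapter 3]. The mean eigenvalue density of the GUE, normalized to have mass $m$, is

$$\nu=\sum_{j<m}\psi_j^2=\sqrt m\,(\psi_m'\psi_{m-1}-\psi_{m-1}'\psi_m).$$

Moreover,

$$\psi_m'=\sqrt m\,\psi_{m-1}-\tfrac x2\psi_m,\qquad \psi_{m-1}'=\tfrac x2\psi_{m-1}-\sqrt m\,\psi_m,$$

and $\psi_{2j}(0)^2=(2\pi)^{-1/2}\binom{2j}{j}4^{-j}$, while $\psi_{2j+1}(0)=0$.

Write $\psi_m=r\sin\varphi$ and $\psi_{m-1}=r\cos\varphi$, and set $u=\psi_m\psi_{m-1}=\frac12r^2\sin2\varphi$. The identities above give

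$$\nu=mr^2-\sqrt m\,xu,\qquad \nu'=-\sqrt m\,u,\qquad u'=\sqrt m\,r^2\cos2\varphi,\qquad \varphi'=\frac{\nu}{\sqrt m\,r^2}.$$

On the interval $|x|\le\sqrt m$, we thus have $\frac12mr^2\le\nu\le\frac32mr^2$ and $|\nu'|\le\nu/\sqrt m$. So $\nu$ stays within a factor $e$ of $\nu(0)=mr(0)^2=\Theta(\sqrt m)$. Throughout this interval,

$$r^2=\Theta(m^{-1/2}),\qquad |u|=O(m^{-1/2}),\qquad |u'|=O(1),\qquad 2\varphi'\ge\sqrt m.\tag{7}$$

Under $\mathbb P_\rho$, the matrix $M$ is a GUE matrix multiplied by $\sigma=\sqrt{1+\rho}$. All diagonal entries of $(M-z)^{-2}$ have the same expectation. Integrating by parts, we get

$$\mathbb E_\rho f=\frac{\eta^2}{m\sigma^2}\operatorname{Im}\int\frac{\nu'(x)}{x-z/\sigma}\,dx=-\frac{\pi\eta^2}{\sigma^2\sqrt m}\int u(x_\rho+y)\,P(y)\,dy.\tag{8}$$

Here $x_\rho=\sqrt m/(2\sigma)$, and $P$ is the Cauchy density with scale $\eta/\sigma$.

We claim that the last integral is close to $u(x_\rho)$. For $|y|\le\sqrt m/2$, (7) gives

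$$|u(x_\rho+y)-u(x_\rho)|\le K\min\{|y|,m^{-1/2}\}\le K|y|^{1/2}m^{-1/4}.$$

This range therefore contributes an error of $O(\eta^{1/2}m^{-1/4})=O(\eta_0^{1/2}m^{-1/2})$. On the remaining range, $P$ is $O(\eta/m)$ and has mass $O(\eta/\sqrt m)$. Since $\int|u|\le1$, that range contributes $O(m^{-3/2})$.

Fix $\eta_0$ so small that the total error is at most $r(x_\rho)^2/4$. Whenever $\sin2\varphi(x_\rho)=\pm1$, (8) then shows that $\mathbb E_\rho f$ has the opposite sign, and absolute value $\Omega(m^{-2})$.

Finally, $dx_\rho/d\rho\le-\sqrt m/8$ for $0\le\rho\le1/2$. By (7), as $\rho$ increases from 0 to $26(d+1)/m$, the angle $2\varphi(x_\rho)$ decreases by more than $(d+1)\pi$. It therefore passes through $d+1$ consecutive odd multiples of $\pi/2$. □

### 3.3. From linear systems to eigenvectors

Comparing Lemma 8 with Theorem 5 proves the first part of Theorem 4. The other parts follow by reductions.

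**Proof of Theorem 4.** (1) Suppose that $\mathcal P$ has cost $C_0$. Algorithm 1 then has cost $C=O((C_0+1)\log N)$. With enough repetitions, its median is inaccurate with probability at most $N^{-3}$. A GUE matrix has norm above $3\sqrt m$ with probability $e^{-\Omega(m)}$ [28]. Hence the expected output of Algorithm 1 satisfies

$$|a(\rho)-\mathbb E_\rho f|=O(m^{-3})$$

for all $\rho$.

Let $d$ be a power of two between $3\log_2m$ and $6\log_2m$, and let $\rho^*=26(d+1)/m$. By Lemma 8, $a$ alternates in sign at $d+1$ points of $[0,\rho^*]$, with absolute value at least $cm^{-2}/2$. By Theorem 5, on this interval $a$ differs from its Taylor polynomial of degree $d-1$ by at most

$$\frac{(\rho^*)^d}{d!}\big(Kd^{3/2}\sqrt{C+d}\,\big)^d\le\big(eK\rho^*\sqrt{d(C+d)}\,\big)^d.$$

If the base on the right were at most $1/2$, the difference would be at most $m^{-3}$. The Taylor polynomial would then change sign $d$ times, which is impossible. Thus $C=\Omega(m^2/\log^3m)$. Since $m=\Theta(N)$, the claim follows.

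(2) Suppose that a protocol of cost $C_0$ has error $1/8$. Repeat it $O(\log N)$ times, and select an output that is within $1/4$ of more than half of the outputs. This gives a protocol $\mathcal Q$ with error $3/8$ and failure probability at most $1/N$. We use it for iterative refinement.

```
Algorithm 2. Refine (Z1, Z2, b)

1: Set y = 0.
2: for j = 0, 1, ..., ⌈3 log₂ N⌉ − 1 do
3:     If ‖y‖ > 2, return 0.
4:     Exchange Z1·y and Z2·y, each with error at most N^(−6).
5:     Let r be the resulting approximation of 2^j (b − Zy).
6:     Run Q with right-hand side r/1.01, and call its output w.
7:     Set y = y + 1.01 · 2^(−j) · w.
8: end for
9: Return y.
```

Assume that $\|x-y\|\le2^{-j}$ at the start of iteration $j$. Then $Z^{-1}r$ is within $1/100$ of $2^j(x-y)$, so the input to $\mathcal Q$ is admissible. If $\mathcal Q$ succeeds, the new error is at most

$$2^{-j}\big(1.01\cdot\tfrac38+0.01\big)<2^{-j-1}.$$

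With probability $1-o(1)$, the final error is thus at most $N^{-3}$. The cost is $O((C_0+N)\log^2N)$, and part (1) gives the claim.

(3) We reduce shared systems of dimension $N=\lfloor N'/8\rfloor$ to gapped forms of dimension $N'$. For $\xi=(w,t,y)\in\mathbb R^N\times\mathbb R\times\mathbb R^N$, let

$$r_1=Z_1w-tb-y,\qquad r_2=Z_2w+y,$$

and define $L_i$ by $\xi^TL_i\xi=\|r_i\|^2/6$. Since $\|b\|\le2$, we have $\|L_1\|\le1$ and $\|L_2\|\le1/3$. The kernel of $L$ is spanned by $(x,1,-Z_2x)$. Let $v$ be the corresponding unit vector. Its $t$-coordinate satisfies $v_t\ge1/\sqrt3$.

On the hyperplane $t=0$, we have $Zw=r_1+r_2$. Hence $\|w\|\le N(\|r_1\|+\|r_2\|)$ and $\|y\|\le2N(\|r_1\|+\|r_2\|)$, so that

$$\|\xi\|^2\le60N^2\,\xi^TL\xi.\tag{9}$$

By the Courant–Fischer theorem, the second smallest eigenvalue of $L$ is at least $1/(60N^2)\ge(N')^{-2}$. Padding $L_1$ with an identity block and $L_2$ with zeros gives a gapped form of dimension $N'$.

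If $(\hat w,\hat t,\hat y)$ is within $1/25$ of $v$ or $-v$, then

$$\Big\|\frac{\hat w}{\hat t}-x\Big\|\le\frac{\sqrt2/25}{1/\sqrt3-1/25}<\frac18.$$

The claim now follows from part (2).

(4) Start from the form just constructed, and let $g=(N')^{-2}$ and $\alpha=(N')^{-6}$. For a unit vector $e$, Bob adds $\alpha ee^T$ to his matrix, whose norm remains below 1. If a unit vector $\xi$ has a component of length $s$ orthogonal to $v$, then $\|\xi\xi^T-vv^T\|=s$. Therefore

$$\xi^T(L+\alpha ee^T)\xi\ge gs^2+\alpha\langle e,v\rangle^2-\alpha s.$$

Minimizing over $s$, and testing $\xi=v$ for the upper bound, we obtain

$$\alpha\langle e,v\rangle^2-\frac{\alpha^2}{4g}\le\lambda_{\min}(L+\alpha ee^T)\le\alpha\langle e,v\rangle^2.$$

An estimate of this eigenvalue to within $(N')^{-10}$ determines $\langle e,v\rangle^2$ to within $O(N^{-4})$. The three choices $e_t$ and $(e_1\pm e_t)/\sqrt2$ give $v_t^2$ and $v_1v_t$, and hence $x_1=v_1v_t/v_t^2$, to the same order of accuracy. A constant number of repetitions makes all three estimates correct with probability at least $2/3$. Part (1) completes the proof. □

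**Remark 9.** The equations $Z_1w-y=b$ and $Z_2w+y=0$ form a system of dimension $2N$ in which each equation is known to one player. By (9), its condition number is $O(N)$, and its solution has norm at most $\sqrt2$. A solution with relative error $1/12$ therefore gives $x$ to within $1/8$, even after the coefficients are rounded to $O(\log N)$ bits. The players can simulate a streaming algorithm by exchanging its memory twice per pass. Part (2) thus implies the tradeoff stated in Section 1.2.2.

### 3.4. Lower bounds for networks

To relate a shared form to the spectrum of a network, define, for $0<\delta\le1$,

$$H_\delta=\begin{pmatrix}I+\delta L_1&-I\\-I&I+\delta L_2\end{pmatrix}.$$

Its eigenvalues lie in $[0,3]$.

**Lemma 10.** *Let $\mu$ be the least eigenvalue of $L$. Then*

$$\frac{\delta\mu}2-\frac{\delta^2}8\le\lambda_{\min}(H_\delta)\le\frac{\delta\mu}2.$$

*If the form is gapped, then the kernel of $H_\delta$ is spanned by $(v,v)$, and all other eigenvalues are at least $\delta/(4N^2)$.*

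**Proof.** Write a unit vector as $(s+t,s-t)$, where $\|s\|^2+\|t\|^2=1/2$. The quadratic form of $H_\delta$ at this vector is

$$4\|t\|^2+\delta\big(s^TLs+t^TLt+2s^T(L_1-L_2)t\big).\tag{10}$$

Taking $t=0$ gives the upper bound. Since $\|L_1-L_2\|\le1$, expression (10) is at least $\delta\mu/2+4\|t\|^2-\sqrt2\,\delta\|t\|$. Minimizing over $\|t\|$ gives the lower bound.

If the form is gapped, then $L_1v=L_2v=0$, so $(v,v)$ lies in the kernel. For a vector orthogonal to $(v,v)$, we have $s\perp v$. Because $(s\pm t)^TL_i(s\pm t)\ge\frac12s^TL_is-t^TL_it$, expression (10) is then at least

$$2\|t\|^2+\frac{\delta}{2N^2}\|s\|^2\ge\frac{\delta}{4N^2}.\qquad\square$$

In both proofs below, each player rounds the entries of his or her block symmetrically, with error at most $n^{-30}$. In the stochastic case, the diagonal is adjusted to restore the row sums. The weights then have $O(\log n)$ bits, and the matrix changes by $O(n^{-29})$ in norm. By the Weyl and Davis–Kahan inequalities, eigenvalues move by $O(n^{-29})$, and eigenvectors with gap $\Omega(n^{-3})$ move by $O(n^{-26})$. Our constants leave room for these changes.

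**Proof of Theorem 1.** Given a shared form, the players construct $A_\delta$ as in (2), and each simulates one clique. Only messages on the matching need to be exchanged. An algorithm with $T$ rounds therefore yields a protocol of cost $O(Tn\log n)$.

The vectors $(\vec1,\vec1)$ and $(\vec1,-\vec1)$ are eigenvectors of $A_\delta$, with eigenvalues 1 and $1/2$. On their orthogonal complement, the isometry $\operatorname{diag}(W,W)$ identifies $A_\delta$ with $(3I-H_\delta)/4$. In particular, $A_\delta$ is positive semidefinite.

(1) Let the form be gapped, and take $\delta=1/(2p)$. By Lemma 10, $\lambda_2=3/4$, with eigenvector $(Wv,Wv)/\sqrt2$, and

$$\lambda_2-\lambda_3\ge\frac{\delta}{16N^2}\ge\frac1{4n^3}.$$

The input is thus admissible. Alice applies $\sqrt2\,W^T$ to the outputs of her nodes, and obtains $v$ or $-v$ with error at most $\sqrt2/40+o(1)<1/25$. She announces this vector using $O(n\log n)$ bits. Theorem 4(3) gives $T=\Omega(n/\log^6n)$.

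(2) Let the form be arbitrary, and take $\delta=N^{-10}$. By Lemma 10, $\lambda_2$ is within $\delta^2/32$ of $3/4-\delta\mu/8$. An estimate $\hat\lambda$ with error $n^{-20}$ is within $\delta^2/16$ of $\lambda_2$, even allowing for the rounding. Hence $8(3/4-\hat\lambda)/\delta$ is within $3\delta/4$ of $\mu$, and it can be announced with $O(\log n)$ bits. Theorem 4(4) gives $T=\Omega(n/\log^5n)$. □

**Proof of Theorem 2.** Let $N=\lfloor(13\gamma)^{-1/2}\rfloor$, so that $N\le n/2$. The network consists of cliques of sizes $N$ and $n-N$, joined by a matching with $N$ edges. Its diameter is two.

Given a gapped form, put $A=I-H_1/3$ on the matched nodes, and set all other entries to zero. This matrix is positive semidefinite. By Lemma 10, it has $\lambda_1=1$, with eigenvector $(v,v)/\sqrt2$, and

$$\lambda_2\le1-\frac1{12N^2}\le1-\frac{13}{12}\gamma.$$

As before, an algorithm with $T$ rounds yields a protocol of cost $O(TN\log n+N\log N)$ that finds $v$ or $-v$ to within $1/25$. If $\gamma_0$ is small enough, Theorem 4(3) applies and gives $T=\Omega(N/\log^6n)$. □

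## 4. Conclusions

Rapid mixing lets a network compute sums quickly, but it does not remove the dependence of eigenvector computation on the gap. On the prism, a single eigenvector of a rapidly mixing weighted walk can take almost as long as gathering all of the weights. We have not tried to optimize the logarithmic factors, or the accuracy $n^{-20}$ in Theorem 1.

Our instances are dense and weighted. The chain that mixes rapidly is the one defined by the weights, as the framework of [1] allows; the simple random walk on the prism needs $\Theta(n)$ steps. We prove no lower bound for unweighted adjacency matrices, or for expanders of bounded degree. In the latter, the capacity of every cut is proportional to the amount of data on its smaller side, so a different method seems necessary.

We have also considered only one or two eigenvectors. Block Krylov methods use roughly $k/\sqrt\gamma$ matrix-vector products to find $k$ of them. Is $\min\{n,k/\sqrt\gamma\}$, up to logarithmic factors, a lower bound on the number of rounds throughout the range of $k$ and $\gamma$?

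Finally, Theorem 5 is not specific to eigenvectors. It applies to any bounded quantity whose Gaussian expectation oscillates rapidly with the correlation, even at polynomially small amplitude. It would be interesting to find other numerical problems with this property.
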